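# An Axiomatic Characterization of Maximal Margin Hyperplane Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal margin hyperplane is usually justified by choosing a score for hyperplanes and showing that it optimizes the score. We show that no score needs to be chosen. Consider any rule for selecting a separating hyperplane that does not depend on the origin, the axes, the unit of length or the names of the classes. Suppose also that, whenever it selects the same hyperplane for two samples, it selects that hyperplane for the pooled sample. If the rule ignores points lying in the convex hull of their own class, then it is the maximal margin rule. If instead the rule is continuous, then it maximizes a power mean of the margins, with one exponent for all samples. Within this family, only the maximal margin rule attains the optimal error rate on data with a margin.

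## 1 Introduction

Why should we prefer, among all hyperplanes that separate a sample, the one farthest from the data? One answer is that it generalizes well [15]. Its sample complexity is now known to be optimal [1, 3], although other rules attain the same bounds.

Tong and Koller [13] gave a second answer. They scored a hyperplane by its fit to the Bayes optimal boundary of a Parzen window estimate, and showed that the maximal margin hyperplane wins as the windows shrink. They observed that their score was one choice among many. They asked whether other scores lead to the same hyperplane, and suggested a connection with the whole distribution of margins.

Later work treated particular families of scores. The same limit arises from the Parzen estimate of the error [14], from the density integrated over the hyperplane [8], and from losses with rapidly decaying tails [11]. Losses with polynomial tails can lead elsewhere [6]. Each of these results begins by assuming that a certain function of the margins is to be optimized.

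We start from an arbitrary rule that maps a separable sample to a separating hyperplane. The rule need not optimize anything. We ask that it be *symmetric*, meaning that it commutes with similarities of the space and with exchanging the labels. We also ask that it *pool*: if two samples lead to the same hyperplane, then so does their union. We prove three results.

1. If the rule ignores points in the convex hull of their own class, then it is the maximal margin rule (Theorem 9.1). No continuity or measurability is assumed.
2. If the rule is continuous, then for some fixed $q\in[-\infty,1)$ it maximizes the power mean of order $q$ of the margins (Theorem 9.2). The case $q=-\infty$ is the maximal margin rule. The case $q=-1$ is distance-weighted discrimination [5] for separable data, and the other negative exponents give its generalization [16].
3. Every finite $q$ is polynomially worse than the optimal rate $1/n$ on data with a fixed margin (Corollary 9.4). Among continuous symmetric rules that pool, maximizing the margin is therefore necessary for the optimal rate.

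Several ideas come from other fields. Pooling is the consistency axiom with which Smith [12] and Young [17] characterized scoring rules in voting; see also Pivato [9]. Gilboa and Schmeidler [2] used it to derive kernel methods, assuming that every sample yields a ranking of all the alternatives. Our rule supplies only one hyperplane out of a continuum. That homogeneity singles out the power means among quasi-arithmetic means is classical [4], but here the existence of an objective is part of what must be proved. Finally, enlarging a problem until symmetry decides it is the device Nash used for bargaining [7]. We know of no earlier characterization of the maximal margin rule, or of the power mean family, by properties of this kind.

## 2 The Setting

We work in $\mathbb R^D$ with $D\ge2$. A *hyperplane* is a function $h(x)=w\cdot x+b$ with $\|w\|=1$. The *margin* of a labeled point $(x,y)$, where $y=\pm1$, is $yh(x)$.

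**Definition 2.1** A *sample* is a finite multiset of labeled points, containing both labels, on which some hyperplane has positive margins. A *rule* $A$ assigns such a hyperplane $A(S)$ to every sample $S$.

A *similarity* is a composition of translations, orthogonal maps and dilations. A similarity $g$ of ratio $\lambda$ takes the hyperplane $h$ to $gh=\lambda\,h\circ g^{-1}$.

**Definition 2.2** Let $A$ be a rule.

- $A$ is *symmetric* if $A(gS)=gA(S)$ for every similarity $g$, and exchanging the labels replaces $A(S)$ by $-A(S)$.
- $A$ *pools* if $A(S)=A(T)$ implies $A(S+T)=A(S)$, where $S+T$ is the multiset union.
- $A$ *ignores redundant data* if adding a point in the convex hull of its own class never changes the output.

A redundant point excludes no separating hyperplane. So the third property holds for every rule that depends only on the set of hyperplanes consistent with the data.

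**Definition 2.3** A *distribution* is a finite measure on $\mathbb R^D\times\{\pm1\}$ whose support is compact, contains both labels and is strictly separable. We write $\mu_k\to\mu$ if the normalized measures converge weakly and the support of each class converges in Hausdorff distance. A rule is *continuous* if $A(S_k)$ converges whenever the samples $S_k$, viewed as counting measures, converge to a distribution.

Growing random samples from a distribution converge to it in this sense almost surely. Continuity asks that the rule have a stable large-sample limit.

**Definition 2.4** For $q\in[-\infty,1)$, the *power rule* $A_q$ selects the separating hyperplane that maximizes
$$\Big(\frac1n\sum_{i=1}^n m_i^{\,q}\Big)^{1/q},\qquad m_i=y_ih(x_i).$$
For $q=0$ this means the geometric mean, and for $q=-\infty$ the minimum.

**Lemma 2.5** *Each $A_q$ is well defined, symmetric and continuous, and pools. The rule $A_{-\infty}$ also ignores redundant data.*

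**Proof.** For $q=-\infty$, the unique maximizer is the perpendicular bisector of a shortest segment between the convex hulls of the classes. This holds for every distribution. The objective is jointly continuous in the hyperplane and the supports, so the rule is continuous.

For finite $q$, let $\phi(m)=m^q/q$, or $\log m$ if $q=0$. For a normalized distribution $\mu$, we maximize the upper semicontinuous function $J(\mu,h)=\int\phi(yh(x))\,d\mu$. The domain is the compact convex set of $(w,b)$ with $\|w\|\le1$ and nonnegative margins on the support. Every maximizer has $\|w\|=1$, since otherwise we could scale it up. By concavity, two maximizers therefore share $w$, and by strict concavity of $\phi$ they share $b$. For a sample, the maximizer has positive margins because $\phi'(0+)=\infty$.

Let $S_k\to\mu$, and pass to a subsequence along which $h_k=A_q(S_k)$ tends to some $h$. Then $h$ is feasible for $\mu$. For $\eta>0$ and any feasible $h'$ that strictly separates $\mu$,
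$$J(\mu,h')=\lim J(S_k,h')\le\limsup J(S_k,h_k)\le\int\phi(yh(x)+\eta)\,d\mu .$$
Let $\eta\downarrow0$. By concavity, the values $J(\mu,h')$ approach the maximum, so $h$ is the maximizer for $\mu$. This proves continuity.

Symmetry is clear. Pooling holds because a common maximizer of two functions maximizes their sum and their minimum. □

## 3 Proof Outline

From now until Section 9, $A$ is a symmetric rule that pools. Data that are mirror symmetric about a hyperplane must be assigned that hyperplane. So they cannot be obtained by pooling data that are all assigned a different one. Each of our arguments ends by constructing such an impossible data set.

1. We describe the data assigned to a fixed hyperplane by a relation between measures on a half-space. If $A\ne A_{-\infty}$, the relation contains a *skew* pair (Section 4).
2. If redundant data are ignored, we enlarge a skew pair to impossible data (Section 5).
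3. For continuous rules, we extend the relation to densities (Section 6). If the rule never leaves one point strictly closest to its hyperplane, a skew pair again gives impossible data (Section 7).
4. Otherwise, we study the linear equations that the relation satisfies. Either they are the optimality conditions of a power rule, or they are too few to prevent impossible data (Section 8).

## 4 Which samples lead to a given hyperplane?

Write points as $z=(u,m)$, with *lateral position* $u\in\mathbb R^{D-1}$ and *height* $m$. Let $H$ be the hyperplane $h(z)=m$, let $U=\{m>0\}$, and let $o=(0,1)$. Let $G$ be the group of similarities that preserve $U$. For $z=(u,m)\in U$, the map $g_z(x)=mx+(u,0)$ belongs to $G$ and takes $o$ to $z$.

**Definition 4.1** Let $\alpha,\beta$ be nonzero finite measures with compact support in $U$. They represent the data whose positive class is $\alpha$ and whose negative class is the mirror image of $\beta$ in $H$. We call the pair *balanced*, and write $\alpha\sim\beta$, if $A$ assigns $H$ to these data. We also set $0\sim0$.

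Until Section 6, $\alpha$ and $\beta$ are finite sums of unit point masses.

A *tilt* is a rotation of the $(u_1,m)$ coordinates, through an angle in $(0,\pi)$, about an axis $\{u_1=t,\ m=0\}$. We write $R_\theta$ for the rotation with $t=0$ that sends the height $m$ to $m\cos\theta+u_1\sin\theta$.

**Lemma 4.2** *(a) The relation $\sim$ is reflexive, symmetric and $G$-invariant. A sum of balanced pairs is balanced.*

*(b) If $\rho$ is a tilt and $\mu\ne0$, then $\mu\sim\rho\mu$ is impossible.*

**Proof.** Let $M$ be the reflection in $H$. The data $(\alpha,\alpha)$ are preserved by applying $M$ and exchanging labels. Their hyperplane thus satisfies $h\circ M=-h$, and since it separates the data, it is $H$. The rest of (a) follows directly from symmetry and pooling.

For (b), the map $M\rho$ is a reflection. Applying it and exchanging labels preserves the data $(\mu,\rho\mu)$. So their hyperplane satisfies $h\circ M\rho=-h$, which $H$ does not. □

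We do not know what $A$ does even on three points, but two kinds of sample give partial information.

**Lemma 4.3** *(a) (Column.) There are $m_1,m_2\in(0,\frac12)$ with $\delta_o+\delta_{(0,m_1)}\sim\delta_{(0,m_2)}$.*

*(b) (Triangle.) For every $t>0$ there is $\kappa>0$ such that, with $V=t(1+\kappa)$ and for every unit vector $e\in\mathbb R^{D-1}$,*
$$\delta_o+\delta_{(-2Ve,\,1)}\sim\delta_{(-Ve,\,\kappa)}. \tag{1}$$

**Proof.** A sample invariant under $u\mapsto-u$ is assigned a horizontal hyperplane. For (a), take positive points $(0,3),(0,1)$ and a negative point at the origin. For (b), take positive points $(\pm te,1)$ and a negative point at the origin. In both cases the hyperplane has height in $(0,1)$. Translate it to $H$, and use $G$ to move the first positive point to $o$. □

**Definition 4.4** A balanced pair of sums of point masses is *skew* if the lowest atoms of both $\alpha$ and $\beta$ have height $1$, those of $\alpha$ have $u_1>0$, and those of $\beta$ have $u_1<0$.

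**Lemma 4.5** *If $A\ne A_{-\infty}$, then there is a skew pair.*

**Proof.** Take a balanced pair for which $H$ does not maximize the margin.

Suppose the lowest atoms of $\alpha$ and $\beta$ have the same height $\gamma$. If the convex hulls of these two sets of atoms met, then the hulls of the classes would be within distance $2\gamma$, and $H$ would maximize the margin. So the two sets can be strictly separated laterally, and an element of $G$ makes the pair skew.

Otherwise we may assume that $\alpha$ reaches lower than $\beta$. Translate laterally so that $\alpha$ lies in $\{u_1>0\}$, and let $\iota$ be the reflection $u_1\mapsto-u_1$. Then $\alpha+\iota\beta\sim\beta+\iota\alpha$, and this pair is skew after rescaling. □

## 5 What if redundant data are ignored?

**Lemma 5.1** *If $A$ ignores redundant data, then $A=A_{-\infty}$.*

**Proof.** If the classes of $S$ and $T$ have the same convex hulls, then $A(S)=A(S+T)=A(T)$. This gives a test for balance. Let $P,Q\subset U$ be finite. Call a balanced pair *admissible* if its two sides are carried by $\operatorname{conv}P$ and $\operatorname{conv}Q$ respectively. Suppose every point of $P$ is an atom on the left of an admissible pair, and every point of $Q$ is an atom on the right of one. Pooling these pairs then shows that $P\sim Q$.

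Assume that there is a skew pair, with supports $P_0,Q_0$. Consider the following finitely many vectors:

- the velocity at $\theta=0$ of each lowest point of $P_0$ under $R_\theta$, and of each lowest point of $Q_0$ under $R_{-\theta}$;
- the differences $z'-z$, where $z$ is a lowest point and $z'$ a higher point of the same set.

Each has a positive vertical component. Choose a triangle with $V$ so large that each of these vectors $v=(v_u,v_m)$ satisfies $\|v_u\|_1<Vv_m$. For a small $\eta>0$ let
$$F=\{(\pm(V+\eta)e_j,\,1):j<D\}\cup\{(0,\kappa+2)\},\qquad K=\operatorname{conv}(F\cup\{0\}).$$
There is a $\lambda>0$ such that all the points $\lambda v$ are interior to $K$.

Each point of $F$ is an atom of a balanced pair whose other atoms are interior to $K$. For the top point, use the column. For $((V+\eta)e_j,1)$, use the triangle, whose other atoms are $(-(V-\eta)e_j,1)$ and $(\eta e_j,\kappa)$. The opposite point is treated in the same way. Let $K'$ be a compact subset of the interior of $K$ that has all these atoms, and all the points $\lambda v$, in its own interior.

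For small $\tau,\theta>0$ put $\rho=R_\theta$ and
$$P=F\cup\tau P_0\cup\rho^{-1}(\tau Q_0),\qquad Q=\rho P=\rho F\cup\rho(\tau P_0)\cup\tau Q_0 .$$
Both sets contain points near every vertex of $K$, so both convex hulls contain $K'$. Fix $\tau<\lambda$ small enough for this, and small enough that every $\tau z+\lambda v$, with $z\in P_0\cup Q_0$, is interior to $K'$. We apply the test for sufficiently small $\theta$.

The points of $F$ are covered by the pairs just described. A point $\rho z$ of $\rho F$ is covered by applying $g_{\rho z}g_z^{-1}$ to the pair for $z$ and exchanging its sides. The points of $\tau P_0$ and $\tau Q_0$ are covered by the rescaled skew pair.

Next we show that $\rho(\tau P_0)\subset\operatorname{conv}P$, so that these points are covered by pairs $\delta_x\sim\delta_x$. Let $z\in P_0$ be lowest, with velocity $v$. Then $\rho(\tau z)=\tau z+\tau\theta(v+o(1))$ lies on a segment from $\tau z$ to a point of $K'$. If $z'\in P_0$ is higher, then $\tau z'=\tau z+\tau(z'-z)$ is interior to $\operatorname{conv}(\{\tau z\}\cup K')$. This set does not depend on $\theta$, so it also contains $\rho(\tau z')$. The same argument gives $\rho^{-1}(\tau Q_0)\subset\operatorname{conv}Q$.

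Hence $P\sim\rho P$, contradicting Lemma 4.2(b). So there is no skew pair, and Lemma 4.5 applies. □

## 6 What does continuity add?

In Sections 6 to 8 we assume that $A$ is continuous. It may now depend on every point and on its multiplicity.

**Lemma 6.1** *The rule extends continuously to all distributions, with nonnegative margins on the support, and Lemma 4.2 holds for the extension. Positive multiples of balanced pairs are balanced. So is the integral, against a finite measure, of a continuous family of balanced pairs with a compact parameter set.*

Here a family is continuous if its measures vary weakly continuously and its supports vary continuously.

**Proof.** Every distribution $\mu$ is a limit of samples $S_k$. Put $A(\mu)=\lim A(S_k)$. Interleaving two sequences shows that this is well defined, and a diagonal argument shows that it is continuous. Symmetry and nonnegativity of the margins pass to the limit. The total mass plays no role.

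Suppose $\mu$ and $\mu'$ are represented by balanced pairs, and take samples $S_k\to\mu$ and $T_k\to\mu'$. After applying rigid motions that tend to the identity, we may assume $A(S_k)=A(T_k)=H$. Pooling suitable numbers of copies of $S_k$ and $T_k$ gives samples that are assigned $H$ and converge to $\mu+\mu'$. So sums are balanced, and the rest of the proof of Lemma 4.2 is unchanged.

For integrals, take Riemann sums with positive weights and with nodes becoming dense in the support of the integrating measure. They are balanced, and they converge in the sense of Definition 2.3. □

We call a pair *finite* if both measures have finite support. We identify a bounded function $\nu$ with the signed measure having that density. We write $\nu_\pm$ for its positive and negative parts and $\|\nu\|$ for its supremum norm.

We will use one observation repeatedly. For fixed $x\in U$, the map $z\mapsto g_z(x)$ is linear and invertible. Moreover, a surjective linear map takes a density $\nu$ on a fixed compact set to a density bounded by a constant times $\|\nu\|$.

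**Definition 6.2** A point $z\in U$ *leans on* an open set $\Omega\subset U$ if $\delta_z+\alpha\sim\beta$ for some finitely supported $\alpha,\beta$ carried by $\Omega$. We allow $\alpha=0$.

**Lemma 6.3** *Suppose every point of a compact set $K\subset U$ leans on $\Omega$. Then there are a neighborhood $N$ of $K$, a compact set $\Omega'\subset\Omega$ and a constant $C$ such that, for every bounded measurable $\nu$ vanishing outside $N$,*
$$\nu_++\alpha\sim\nu_-+\beta\quad\text{for some densities }\ 0\le\alpha,\beta\le C\|\nu\|\,1_{\Omega'}.$$
*This pair is a sum of integrals of finite balanced pairs.*

**Proof.** Take the pair for $z\in K$ and apply $g_{z'}g_z^{-1}$, with $z'$ in a small closed ball about $z$. This gives a continuous family of pairs, one for each $z'$. Their other atoms stay in a compact subset of $\Omega$ and are invertible linear functions of $z'$.

The interiors of finitely many such balls cover $K$. Let $N$ be their union, and partition it into Borel pieces, each inside one ball. On each piece, integrate the family against $\nu_+$, and the family with its sides exchanged against $\nu_-$. Add the results. □

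## 7 What if no point is ever strictly closest?

**Definition 7.1** A finite pair has a *lone lowest atom* if an atom of one side is strictly lower than every other atom of that side and every atom of the other side. The rule is *level* if no finite balanced pair has a lone lowest atom.

**Lemma 7.2** *Let $A$ be level.*

*(a) If $z$ is vertically above $p\in U$, then $\delta_z+\delta_p\sim\delta_p$.*

*(b) If $\alpha$ and $\beta$ have the same support, then $\alpha\sim\beta$.*

*(c) Relation (1) holds with $\kappa\ge1$ and with $V$ arbitrarily small.*

**Proof.** A sample on a vertical line is assigned a horizontal hyperplane. As $A$ is level, this hyperplane bisects the gap between the classes, whatever the multiplicities. This gives (a). By continuity it also gives $a\delta_p\sim b\delta_p$ for all $a,b>0$.

For (b), approximate $\alpha$ and $\beta$ by measures with positive weights on a common finite net of their support. These approximations are sums of pairs $a\delta_p\sim b\delta_p$, so we may pass to the limit.

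In (c), $\kappa<1$ would give a lone lowest atom. As $t\to0$, the samples of Lemma 4.3(b) converge to a sample on a vertical line. So $\kappa\to1$ and $V\to0$. □

**Lemma 7.3** *If $A$ is level, then $A=A_{-\infty}$.*

**Proof.** Otherwise there is a skew pair. Write it as $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$, where $\alpha_0,\beta_0$ consist of the lowest atoms. Choose a small $\theta>0$ such that $R_t\alpha_0$ and $R_{-t}\beta_0$ lie strictly above height $1$ for $0<t\le\theta$.

Let $z_0=(u_0,1)$ be an atom of $\alpha_0$, and write $d=|u-u_0|$. For a large $\Lambda\ge1$, the open cone $\{m>1+d/\Lambda\}$ contains the supports of
$$\alpha_1,\quad \beta_1,\quad R_\theta\alpha_0,\quad R_{-\theta}\beta_0. \tag{2}$$

Replace each of $\alpha_0,\alpha_1,\beta_0,\beta_1$ by the average of its images under $g_z$, with $z$ in a small ball about $o$. We still have $\alpha\sim\beta$. If the ball is small enough, the measures (2) remain inside the cone and the intermediate rotations remain inside $U$. The support of $\alpha_0$ now contains a ball of some radius $2r$ about $z_0$. Let $B$ be the open ball of radius $r$ about $z_0$.

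Take a triangle with $\kappa\ge1$ and $V\le\min(r/8,1/2)$. Let $k=\kappa/V$ and
$$\Omega=\{1+d/\Lambda<m<L-kd\},$$
where $L$ is so large that $\Omega$ contains the supports of (2).

We claim that every $z\in\partial\Omega\setminus B$ leans on $\Omega$.

- *Case: $m>1+d/\Lambda$.* Then $z$ is vertically above a point of $\Omega$, and Lemma 7.2(a) applies.
- *Case: $m=1+d/\Lambda$.* Then $d\ge r/2$, so $Vm\le d/4+d/2<d$. Apply $g_z$ to (1), with $e=(u-u_0)/d$. One of the other atoms has height $m$ and lateral distance $|d-2Vm|<d$ from $u_0$, so it is in $\Omega$. The other has lateral distance $d-Vm$ and height $\kappa m$. It is in $\Omega$ because $m\le\kappa m<m+kVm\le L-k(d-Vm)$.

Let $f(z)=\operatorname{dist}(z,\Omega^c)$. For a large integer $J$, put $\rho=R_{\theta/J}$ and
$$\mu=f+\alpha_1+\rho^{-1}\beta_1+\sum_{j=0}^{J-1}\rho^j\alpha_0+\sum_{j=1}^{J}\rho^{-j}\beta_0 .$$
With $\zeta=\sum_{j=1}^{J-1}(\rho^j\alpha_0+\rho^{-j}\beta_0)$, we have
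$$\mu-\alpha=f+\zeta+\rho^{-1}\beta_1+R_{-\theta}\beta_0,\qquad
\rho\mu-\beta=\rho f+\zeta+\rho\alpha_1+R_\theta\alpha_0. \tag{3}$$
For large $J$, the support of $\zeta$ contains $B$, and the last two terms of each expression are supported in $\Omega\cap\rho\Omega$.

Let $\nu$ equal $f-\rho f$ outside $(\Omega\cap\rho\Omega)\cup B$, and zero on that set. Outside that set, $\nu_+=f$ and $\nu_-=\rho f$. As $J\to\infty$ we have $\|\nu\|\to0$, and $\nu$ eventually vanishes outside any given neighborhood of $\partial\Omega\setminus B$. By Lemma 6.3, for large $J$,
$$\nu_++\alpha'\sim\nu_-+\beta'\quad\text{with}\quad 0\le\alpha',\beta'\le\tfrac12\min(f,\rho f).$$

Subtract this pair from the pair (3). What remains is two nonnegative measures, each with support $\overline{\Omega\cap\rho\Omega}\cup\operatorname{supp}\zeta$. They are balanced by Lemma 7.2(b). Thus $(\mu,\rho\mu)$ is a sum of three balanced pairs, contradicting Lemma 4.2(b). □

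## 8 Power means

We turn to rules that are not level. For these, an imbalance far from the center of $U$ can be traded for one closer to it.

**Lemma 8.1** *Suppose $A$ is not level. There are a continuous $\Phi:U\to\mathbb R$ with compact sublevel sets, and constants $c_0,L_0>0$, such that every $z$ with $\Phi(z)\ge L_0$ leans on $\{\Phi<\Phi(z)-c_0\}$.*

**Proof.** Normalizing a pair with a lone lowest atom gives $\delta_o+\alpha\sim\beta$, where all atoms of $\alpha,\beta$ satisfy $1+c\le m\le C$ and $|u|\le C$. We may take $0<c\le1$ and $C\ge\max(1/m_1,1/m_2)>2$, with $m_1,m_2$ from the column. Let $k=(C+1)/c$, and take the triangle with $t=2k$. For a small $\eta\in(0,\frac12)$ define
$$\Phi(u,m)=|u|+k|m-1|+\eta/m .$$
We apply $g_z$ to one of the three pairs and bound $\Phi(z')-\Phi(z)$ over its other atoms $z'$.

- *Case: $m\le1/C$.* Use the pair with the lone lowest atom. The new heights lie in $[(1+c)m,1]$, so the difference is at most
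$$Cm-kcm-\frac{\eta c}{(1+c)m}=-m-\frac{\eta c}{(1+c)m}\le-2\sqrt{\frac{\eta c}{1+c}}.$$
- *Case: $m\ge C$.* Use the column. The new heights lie in $[1,m/2]$, so the difference is at most $-km/2+\eta\le-\frac12$.
- *Case: $1/C\le m\le C$ and $|u|\ge2VC$.* Use the triangle with $e=u/|u|$. The difference is at most
$$-Vm+k(1+\kappa)m+\frac{\eta}{\kappa m}\le-\frac{V}{2C}+\frac{\eta C}{\kappa},$$
which is negative for small $\eta$.

The remaining points lie in a compact subset of $U$, on which $\Phi$ is bounded. □

**Definition 8.2** An *invariant* is any function $\psi:U\to\mathbb R$ with $\int\psi\,d\alpha=\int\psi\,d\beta$ for all finite balanced pairs. No regularity is assumed.

The invariants form a linear space that is preserved by $G$.

**Lemma 8.3** *One of the following holds.*

*(i) The only invariant is $0$.*

*(ii) For some $s>0$, the invariants are exactly the multiples of $m^{-s}$, and for all $u,m,m'$,*
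$$m^s\delta_{(u,m)}\sim (m')^s\delta_{(u,m')}. \tag{4}$$

*(iii) $A=A_{1-s}$ for some $s>0$.*

**Proof.** Suppose there is an invariant $\psi\ne0$.

*Dependence on height.* Place a positive point of weight $a$ vertically above a negative point of weight $1$. The hyperplane is horizontal and varies continuously with $a$. It separates strictly when $a$ is rational or near $1$. Let $r(a)$ be the ratio of the positive margin to the negative margin, so that $r(1)=1$. For all $(u,m)$,
$$\psi(u,m)=a\,\psi(u,r(a)m).$$
Since $\psi\ne0$, the value $r(a)$ determines $a$. So $r$ has a continuous inverse near $1$, and the same equation gives $a(rr')=a(r)a(r')$ there. Hence $a(r)=r^s$ for some $s\ne0$ that depends only on the rule. By iteration, every invariant has the form $m^{-s}\chi(u)$.

The column gives $1+m_1^{-s}=m_2^{-s}$, so $s>0$. The displayed equation now gives $r(a)=a^{1/s}$ for all rational $a>0$, and by continuity for all $a>0$. This is (4).

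*Dependence on lateral position.* The images of one triangle under $G$ give
$$\chi(u+v)+\chi(u-v)=k\chi(u)\qquad(v\ne0),$$
where $k=\kappa^{-s}>0$. Applying this twice gives $k^2\chi=(k+2)\chi$, so $k=2$. This is Jensen's equation, and so $\chi-\chi(0)$ is additive.

It follows that $m^{-s}$ is an invariant. Indeed, either $\chi$ is a nonzero constant, or some difference $\chi(\cdot+v)-\chi$ is one. If every $\chi$ is constant, we have (ii).

Otherwise some invariant has a nonzero additive $\chi$. We show that $\chi$ is linear. Give one positive point of the triangle a weight $a$ near $1$. By symmetry, the normal of the resulting hyperplane lies in the plane of the three points. So, relative to this hyperplane, the negative point has lateral position $0$ and the positive points have lateral positions $\lambda v$ and $-v$. Here $\lambda=\lambda(a)$ is continuous and $\lambda(1)=1$. If $m$ is the margin of the reweighted point and $m'$ that of the other positive point, then
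$$\chi(\lambda v)=a^{-1}(m/m')^s\,\chi(v).$$
By $G$-invariance this holds for all $v$.

If $\lambda(a)=1$, then the axis of the isosceles triangle is normal to the hyperplane. In that case $m=m'$, and so $a=1$. Thus $\lambda$ is not constant, and it takes all values in an interval while the factor $a^{-1}(m/m')^s$ stays bounded. An additive function of a real variable that is bounded on an interval is linear. So $\chi$ is linear, and by $G$-invariance every $m^{-s}u_j$ is an invariant.

*The optimality conditions.* Let $S$ be any sample, and let $A(S)=(w,b)$ have margins $m_i$. The invariants $m^{-s}$ and $m^{-s}u_j$ say that
$$\sum_iy_im_i^{-s}=0,\qquad\sum_iy_im_i^{-s}x_i=\ell w$$
for some $\ell$. Taking the inner product with $w$ gives $\ell=\sum_im_i^{1-s}>0$. Let $\phi$ be as in Lemma 2.5, with $q=1-s$. For any separating hyperplane $(w',b')$ with margins $m_i'$, concavity gives
$$\sum_i\big(\phi(m_i')-\phi(m_i)\big)\le\sum_im_i^{-s}(m_i'-m_i)=\ell\,(w\cdot w'-1)\le0 .$$
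So $A(S)=A_{1-s}(S)$, which is (iii). □

It remains to exclude the first two cases. Put $\psi_0=0$ in case (i) and $\psi_0=m^{-s}$ in case (ii).

**Lemma 8.4** *Assume (i) or (ii), and let $B\subset U$ be compact. There are a compact $B'\subset U$ and a constant $C$ with the following property. Every bounded measurable $\nu$ that vanishes outside $B$ and satisfies $\int\psi_0\nu=0$ equals $\alpha-\beta$ for a balanced pair of densities $\alpha,\beta\le C\|\nu\|1_{B'}$.*

**Proof.** The differences $\alpha-\beta$ of finite balanced pairs form a linear subspace of the finitely supported signed measures. The algebraic dual of the latter space consists of all functions on $U$. So any finitely supported signed measure annihilated by every invariant is such a difference.

*Case (i).* We have $\delta_o+\zeta\sim\zeta$ for some finitely supported $\zeta$. Integrate the images of this pair under $g_z$ against $\nu_+$, and the same pairs with their sides exchanged against $\nu_-$.

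*Case (ii).* For each $j<D$ we have $\delta_o+\zeta_j\sim\delta_{(e_j,1)}+\zeta_j$ for some finitely supported $\zeta_j$. Write $\epsilon_z=m^s\delta_z$. Applying $g_z$ and multiplying by $m^s$ gives a balanced pair with difference $\epsilon_{(u,m)}-\epsilon_{(u+me_j,m)}$. Call this a lateral step. Relation (4) gives vertical steps of any length.

Choose a closed unit cube $Q\subset U$ whose lateral coordinates all exceed those of $B$ by at least $1$. Join $z\in B$ to $z'\in Q$ as follows. For $j=1,\dots,D-1$ in turn, move vertically to height $u_j'-u_j$ and take a lateral step in direction $e_j$. Then move vertically to $z'$. The sum of these pairs has difference $\epsilon_z-\epsilon_{z'}$. Its weights are continuous and bounded, and each of its atoms is a surjective linear function of $(z,z')$.

Integrate over $B\times Q$ against $m^{-s}|\nu(z)|\,dz\,dz'$, exchanging sides where $\nu<0$. The result has densities at most $C\|\nu\|$, carried by a fixed compact subset of $U$. Its difference is $\nu-(\int\psi_0\nu)\,m^s1_Q=\nu$. □

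**Lemma 8.5** *If $A$ is not level, then $A=A_q$ for some finite $q<1$.*

**Proof.** Suppose (i) or (ii) holds. Apply Lemma 8.4 to $B=\{\Phi\le L_0\}$. Choose $L>L_0+c_0$ so large that $E=\{\Phi\le L-c_0\}$ is nonempty and contains $B'$. Let $f=(L-\Phi)_+$, extended by zero outside $U$.

There are tilts $\rho$ arbitrarily near the identity with $\int\psi_0\,(f-\rho f)=0$. In case (i) any small tilt will do. In case (ii), consider the rotation through $\theta$ about $\{u_1=t,m=0\}$. It sends the height $m$ to $m\cos\theta+(u_1-t)\sin\theta$. For a fixed large $T$ and all small $\theta$, it raises the whole support of $f$ when $t=-T$ and lowers it when $t=T$. The intermediate value theorem gives a suitable $t\in[-T,T]$.

Put $\nu=f-\rho f$, so that $\|\nu\|\to0$ as $\rho$ approaches the identity. By Lemma 8.1, every point of $\{L_0\le\Phi\le L\}$ leans on $\{\Phi<L-c_0\}$. For $\rho$ near the identity, we may therefore apply Lemma 6.3 to $\nu1_{\{\Phi\ge L_0\}}$. Subtract the difference of the resulting pair from $\nu$. The remainder vanishes outside $E$, has norm $O(\|\nu\|)$, and still has integral zero against $\psi_0$.

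Repeat this with $L-c_0,L-2c_0,\dots$ in place of $L$. After a number of steps that does not depend on $\rho$, the remainder vanishes outside $B$, and Lemma 8.4 applies to it. Adding all the pairs used, we obtain
$$\alpha\sim\beta,\qquad\alpha-\beta=\nu,\qquad\alpha\le\nu_++C\|\nu\|1_E,$$
with $C$ independent of $\rho$.

Now $\nu_+\le f$ everywhere, and $f\ge c_0$ on $E$. So $\alpha\le f$ once $(C+1)\|\nu\|\le c_0$. Adding $f-\alpha$ to both sides gives $f\sim\rho f$, contradicting Lemma 4.2(b). Hence (iii) holds. □

## 9 Maximal margin hyperplanes

We can now state and prove the main theorems.

**Theorem 9.1** *Let $D\ge2$. A rule on $\mathbb R^D$ is symmetric, pools and ignores redundant data if and only if it is the maximal margin rule.*

**Proof.** Combine Lemmas 2.5 and 5.1. □

**Theorem 9.2** *Let $D\ge2$. A rule on $\mathbb R^D$ is symmetric, pools and is continuous if and only if it is $A_q$ for some $q\in[-\infty,1)$.*

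**Proof.** Lemma 2.5 gives one direction. For the other, use Lemma 7.3 if the rule is level and Lemma 8.5 if it is not. □

The exponent can be read off from a very small experiment. On $k$ copies of a positive point and one negative point, $A_q$ makes the ratio of the two margins equal to $k^{1/(1-q)}$.

**Corollary 9.3** *Suppose a continuous symmetric rule pools. If it selects the perpendicular bisector on one sample consisting of two copies of a positive point and one negative point, then it maximizes the margin on every sample.*

Both theorems also hold in an infinite-dimensional Hilbert space, with continuity required only within finite-dimensional subspaces. Indeed, reflection in such a subspace fixes every sample inside it, so the selected normal lies in the subspace. The theorems apply to the restricted rule, and the experiment above shows that the exponent is the same in every subspace.

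This lets us give a converse to the classical margin bound. We agree that a rule shown only one class predicts that class.

**Corollary 9.4** *Let $A$ be a continuous symmetric rule on $\ell^2$ that pools. Let $\mathcal E_n$ be its worst expected error from $n$ independent examples, over laws on the ball of radius $\sqrt2$ that are separable with margin $\frac12$. If $A$ is the maximal margin rule, then $\mathcal E_n=O(1/n)$. Otherwise there is an $s>0$ such that $\mathcal E_n\ge\frac1{10}n^{-s/(1+s)}$ for all large $n$.*

**Proof.** For radius $R$ and margin $\gamma$, the maximal margin rule has expected error $O(R^2/(\gamma^2n))$ [15]. Any other rule is $A_{1-s}$ for some $s>0$.

Let $\varepsilon=\frac14n^{-s/(1+s)}$. With probability $1-\varepsilon$ draw a negative point at the origin. Otherwise draw a positive point $e_0+e_i$, with $i$ uniform in $\{1,\dots,n^3\}$. The hyperplane $x_0=\frac12$ has margin $\frac12$.

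Let $k$ be the number of positive examples. By Markov's inequality, with probability at least $\frac12-o(1)$ they are distinct and $1\le k\le\frac12n^{1/(1+s)}$. In that event $k^{1+s}<n-k$.

By symmetry, the selected normal is proportional to the mean $v$ of the positive examples. The function $v\cdot x$ equals $0$ at the negative point, $1+1/k$ at each positive example, and $1$ at each unseen positive point. Optimality of the offset gives $km_+^{-s}=(n-k)m_-^{-s}$ for the two margins. So $m_+/m_-<1/k$, and every unseen positive point is misclassified. These points have probability $(1-o(1))\varepsilon$. □

This example uses the sensitivity of distance-weighted discrimination to unequal class sizes, which is well known [10].

Finally, we return to Parzen windows. Let $T$ be the tail function of a one-dimensional marginal of a radial window. At width $\sigma$, the Parzen estimate of the error of a hyperplane is $\frac1n\sum_iT(m_i/\sigma)$. For Gaussian windows its minimizers tend to $A_{-\infty}(S)$ as $\sigma\to0$ [14].

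Suppose instead that $T(t)\sim ct^q$ with $q<0$, as for Student windows. Then $\sigma^q$ times the estimate tends to $\frac cn\sum_im_i^q$, uniformly over hyperplanes whose margins are all at least $\eta$. On the other hyperplanes it is at least $(c/n-o(1))\eta^q$, which exceeds the optimum when $\eta$ is small. So the minimizers tend to $A_q(S)$. Every rule in Theorem 9.2 with a negative exponent is thus a zero-smoothing limit of Parzen classifiers, and the tail of the window sets the exponent.

## 10 Conclusions and Future Work

The choice of a score matters less than it appears to. A continuous method that is symmetric and pools must maximize a power mean of the margin distribution, whether or not it was designed to optimize anything. The maximal margin rule is the one member of this family that ignores duplicates, and the one member with the optimal error rate. If redundant data are ignored from the outset, continuity is not needed.

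Our results concern separable data and rules with no built-in unit of length. Without invariance under dilations there are further rules, such as the one that minimizes $\sum_i(m_i^{-1}+m_i^{-2})$. We have not classified these, and doing so would be a step toward covering a fixed positive smoothing parameter. Nonseparable data will require set-valued rules, since a symmetric data set may have no symmetric hyperplane. We also do not know whether Theorem 9.2 holds when continuity is assumed only for samples of each fixed size.

## References

[1] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. Conference on Learning Theory (COLT)*, 2020.

[2] I. Gilboa and D. Schmeidler. Inductive inference: An axiomatic approach. *Econometrica*, 71, 2003.

[3] S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proc. Algorithmic Learning Theory (ALT)*, 2021.

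[4] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities.* Cambridge University Press, 1934.

[5] J. S. Marron, M. J. Todd, and J. Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 2007.

[6] M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. In *Proc. Artificial Intelligence and Statistics (AISTATS)*, 2019.

[7] J. Nash. The bargaining problem. *Econometrica*, 18, 1950.

[8] N. Pavlidis, D. Hofmeyr, and S. Tasoulis. Minimum density hyperplanes. *Journal of Machine Learning Research*, 17, 2016.

[9] M. Pivato. Variable-population voting rules. *Journal of Mathematical Economics*, 49, 2013.

[10] X. Qiao, H. H. Zhang, Y. Liu, M. J. Todd, and J. S. Marron. Weighted distance weighted discrimination and its asymptotic properties. *Journal of the American Statistical Association*, 105, 2010.

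[11] S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Proc. Neural Information Processing Systems (NIPS)*, 2003.

[12] J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica*, 41, 1973.

[13] S. Tong and D. Koller. Maximal margin hyperplane classifiers using non-parametric density estimation. Technical report, Stanford University, 1998.

[14] S. Tong and D. Koller. Restricted Bayes optimal classifiers. In *Proc. 17th National Conference on Artificial Intelligence (AAAI)*, 2000.

[15] V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12, 2000.

[16] B. Wang and H. Zou. Another look at distance-weighted discrimination. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

[17] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28, 1975.
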